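\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\CC{\mathcal{C}}

\begin{document}

\title[Reversibility of the rearrangement inequality]{On the reversibility of the rearrangement inequality for the entropy of sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy power inequality cannot be reversed over the class of all convex measures. We show that its refinement by rearrangements can. If two independent random vectors in $\RR^n$ have convex, absolutely continuous distributions, each put in a suitable position, then the entropy power of their sum is within an absolute factor of that of the sum of their spherically symmetric rearrangements. For $n\geq2$ this fails over the densities $V^{-\beta}$ with $V$ convex, for every $\beta<n$. For R\'enyi entropy of order $1<p\leq\infty$ and $n\geq 2$, a reversal holds exactly when $\beta>\frac n2(1+\frac1p)$.
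\end{abstract}

\maketitle

\section{The reversibility problem for the rearrangement inequality}

Let $X$ be a random vector in $\RR^n$ with a bounded density $f$. Its entropy and entropy power are
$$
h(X)=\EE\,[-\log f(X)]\in(-\infty,+\infty],\qquad H(X)=e^{2h(X)/n}.
$$
Write $|A|$ for the volume of $A\subset\RR^n$, and let $f^*$ be the radial, non-increasing function with $|\{f^*>s\}|=|\{f>s\}|$ for all $s>0$. A random vector with density $f^*$ is denoted by $X^*$; it has the same entropy as $X$. All summands below are independent. Wang and Madiman \cite{WM} split the Shannon--Stam entropy power inequality into two steps,
\begin{equation}\label{chain}
H(X+Y)\ \geq\ H(X^*+Y^*)\ \geq\ H(X)+H(Y).
\end{equation}
Only the first term changes when volume preserving linear maps are applied to $X$ and $Y$.

For $\beta>0$, let $\CC_\beta$ be the class of probability densities
$$
f=V^{-\beta},\qquad V:\RR^n\to(0,+\infty]\ \text{ convex and lower semicontinuous}.
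$$
The sets $\{V\leq v\}$ are then compact, so $V$ attains its minimum and $f$ is bounded. The classes decrease as $\beta$ increases. Up to null sets, $\CC_n$ consists of the densities of all absolutely continuous \emph{convex measures}, that is, of those satisfying $\mu(tA+(1-t)B)\geq\min\{\mu(A),\mu(B)\}$ for $0<t<1$ (see \cite{Bor,Bob}).

Bobkov and Madiman \cite{BM1} proved that the two ends of \eqref{chain} become comparable, after suitable volume preserving maps, when $\beta\geq\max\{2n+1,\beta_0n\}$ with a fixed $\beta_0>2$. This is an entropic form of V.~Milman's reverse Brunn--Minkowski inequality \cite{Mil}. R\'enyi versions are treated in \cite{XMM,MMX}, and versions for supremal convolutions in \cite{KM,MMZZ}. For recent sharp bounds in the log-concave case, see \cite{FL,Pan} and the references there.

At the endpoint $\beta=n$ the reversal breaks down. It is shown in \cite{BM2} that if $X$ and $Y$ have the truncated Pareto density
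\begin{equation}\label{pareto}
f(x)=\frac1{x\log b},\qquad 1\leq x\leq b,
\end{equation}
then $H(X)=b\log^2b$, while $H(X\pm Y)$ grows at least like $b^{4/3}$.

The density \eqref{pareto} is monotone, so one may suspect that the loss occurs entirely in the second step of \eqref{chain}. This suggests a question that does not seem to have been considered.

\vskip2mm
\noindent{\bf Question.} {\it Can the first inequality in \eqref{chain} be reversed, by a choice of positions, over the whole class of convex measures? More generally, over which of the classes $\CC_\beta$ can it be reversed?}
\vskip2mm

Rearrangement turns every level set of $f$ into a ball, whereas one linear map has to serve all level sets at once. In \cite{BM1} this difficulty is met by finding a single level set that captures the entropy. The example \eqref{pareto} shows that a general convex measure has no such set: its mass may be spread evenly over arbitrarily many scales.

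Nevertheless, the answer to the first part is positive, and there is a formula for the entropy of the sum. For independent $X$ and $Y$ with bounded densities $f$ and $g$, put
$$
m(X,Y)=\EE\max\{-\log f(X),\,-\log g(Y)\}.
$$
This quantity is unchanged by rearrangement and by volume preserving affine maps of either vector.

\begin{theorem}\label{thm:main}
One can assign to each $f\in\CC_n$ a volume preserving linear map $T_f$ with the following property. If $X$ and $Y$ are independent with densities $f,g\in\CC_n$, then $\widetilde X=T_fX$ and $\widetilde Y=T_gY$ satisfy
\begin{equation}\label{main}
m(X,Y)-\log2\ \leq\ h(X^*+Y^*)\ \leq\ h(\widetilde X+\widetilde Y)\ \leq\ m(X,Y)+Cn,
\end{equation}
where $C$ is an absolute constant. In particular,
$$
H(\widetilde X+\widetilde Y)\ \leq\ 4e^{2C}\,H(X^*+Y^*).
$$
\end{theorem}

No moment assumption is made, and the entropies may be infinite. The reverse entropy power inequality of \cite{BM1} is a consequence, as explained in Section~\ref{sec:rmk}.

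For identically distributed summands, and on the line, no maps are needed. It then suffices that the densities be quasi-concave, meaning that their level sets are convex.

\begin{theorem}\label{thm:iid}
Let $X$ and $Y$ be independent random vectors in $\RR^n$ with bounded quasi-concave densities. If they are identically distributed, or if $n=1$, then
$$
m(X,Y)-\log2\ \leq\ h(X\pm Y)\ \leq\ m(X,Y)+n\log4-\log2,
$$
and $H(X\pm Y)\leq16\,H(X^*+Y^*)$.
\end{theorem}

In general, however, Theorem~\ref{thm:main} cannot be extended below $\beta=n$. We prove this together with the corresponding statement for R\'enyi entropy. For $1<p\leq\infty$, let $p'$ be the conjugate exponent, and put
$$
H_p(X)=\|f\|_p^{-2p'/n},\qquad H_1(X)=H(X).
$$
The inequality $H_p(X+Y)\geq H_p(X^*+Y^*)$ holds for all these orders \cite{WM}.

\begin{theorem}\label{thm:threshold}
Let $n\geq2$, $1\leq p\leq\infty$, $\beta>0$, and put $\beta_p=\frac n2\big(1+\frac1p\big)$. There is a constant $C=C(n,p,\beta)$ such that
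\begin{equation}\label{rev}
\inf_{|\det T|=1}H_p(TX+Y)\ \leq\ C\,H_p(X^*+Y^*)
\end{equation}
for all independent $X,Y$ with densities in $\CC_\beta$, if and only if
$$
p=1\ \text{ and }\ \beta\geq n,\qquad\text{or}\qquad p>1\ \text{ and }\ \beta>\beta_p.
$$
For $p>1$ and $\beta_p<\beta\leq n$, one may take $C=(C_1M^{2/n})^{2p'}$, where $M=\beta/(\beta-\beta_p)$ and $C_1$ is an absolute constant.
\end{theorem}

Note that $\beta_1=n$. Thus Shannon entropy is the only order in $[1,\infty]$ for which the critical class itself admits a reversal, and that class is the class of convex measures.

Theorems~\ref{thm:iid}, \ref{thm:main} and \ref{thm:threshold} are proved in Sections~\ref{sec:max}, \ref{sec:main} and \ref{sec:threshold}, respectively. In Section~\ref{sec:rmk} we return to the entropy power inequality and show that the example \eqref{pareto} is extremal in a certain sense.

\section{The entropy of a sum and the larger information content}\label{sec:max}

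The lower bounds require no convexity.

\begin{lemma}\label{lem:lower}
If $X$ and $Y$ are independent with bounded densities $f$ and $g$, then $h(X+Y)\geq m(X,Y)-\log2$.
\end{lemma}

Indeed, let $\rho=f*g$ and $\Theta=\rho(X+Y)/\min\{f(X),g(Y)\}$. Then
$$
\EE\,\Theta\leq\iint\rho(x+y)\max\{f(x),g(y)\}\,dx\,dy
\leq\iint\rho(x+y)\,(f(x)+g(y))\,dx\,dy=2.
$$
Since $\max\{-\log f(X),-\log g(Y)\}=-\log\rho(X+Y)+\log\Theta$, the lemma follows from Jensen's inequality.

For the upper bounds we use Gibbs' inequality. Suppose that $Z$ has a bounded density $\rho$, that $\varphi\geq0$ is integrable, and that $\varphi(Z)\geq e^{-\xi}$ for a random variable $\xi$ bounded from below. Then
\begin{equation}\label{gibbs}
h(Z)\leq\EE\,\xi+\log\int\varphi,
\end{equation}
because $-\log\rho(Z)\leq\xi+\log(\varphi/\rho)(Z)$ and $\EE(\varphi/\rho)(Z)\leq\int\varphi$.

To prove Theorem~\ref{thm:iid}, take
$$
\varphi(z)=\sup_{x+y=z}\min\{f(x),g(y)\}.
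$$
This is the level-wise Minkowski sum studied in \cite{MR,BCF}: one has $\{\varphi>s\}=\{f>s\}+\{g>s\}$. By \eqref{gibbs},
\begin{equation}\label{levelsum}
h(X+Y)\leq m(X,Y)+\log\int_0^\infty\big|\{f>s\}+\{g>s\}\big|\,ds.
\end{equation}
For $n=1$ the integral is at most $2$. For $g=f$ it equals $2^n$; this case adapts the argument of Cover and Zhang \cite{CZ} for log-concave densities. For $g(x)=f(-x)$ it is at most $\binom{2n}n$, by the Rogers--Shephard inequality $|K-K|\leq\binom{2n}n|K|$ for convex bodies \cite{RS}. Each of these numbers is at most $4^n/2$. Applying Lemma~\ref{lem:lower} to $(X,\pm Y)$ and to $(X^*,Y^*)$ completes the proof of Theorem~\ref{thm:iid}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The first inequality in \eqref{main} is Lemma~\ref{lem:lower}, and the second is the first step of \eqref{chain}. For the third we use Milman's theorem \cite{Mil,Pis} in the following form. There is an absolute constant $C_0\geq1$, and each convex body $A\subset\RR^n$ has a volume preserving linear image $\widetilde A$, such that
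\begin{equation}\label{milman}
|\widetilde A+\widetilde B|^{1/n}\leq C_0\big(|A|^{1/n}+|B|^{1/n}\big)
\end{equation}
for any two convex bodies $A$ and $B$. (The general case reduces to the symmetric one by passing to $A-A$.)

Translations do not affect the entropies, so we may assume that $V$ is minimal at the origin. Then
\begin{equation}\label{growth}
\{V\leq u\}\subset\frac{2u}v\,\{V\leq v\}\qquad\text{whenever}\quad v\geq2V(0),\ \ u\geq v/2.
\end{equation}
Indeed, if $V(x)\leq u$ and $\lambda=v/(2u)$, then $V(\lambda x)\leq\lambda u+(1-\lambda)V(0)\leq v$.

For $f=V^{-n}$, consider the convex body
$$
A=\frac1{V(0)}\,\{V\leq2V(0)\}.
$$
Markov's inequality gives $|A|\leq2^n$, and \eqref{growth} with $v=2V(0)$ gives
$$
\{f\geq s\}\subset s^{-1/n}A\qquad\text{for all }s>0.
$$
Let $T_f$ be the map taking $A$ to $\widetilde A$. Positions defined through such a level set go back to \cite{KM,BM1}. Here the level set may carry almost no mass, and it serves only as an envelope for the others.

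If $B$ is the body associated with $g$, then $|\widetilde A+\widetilde B|\leq(4C_0)^n$. Hence the theorem follows from the next lemma, applied to $\widetilde X$, $\widetilde Y$ and the bodies $\widetilde A$, $\widetilde B$.

\begin{lemma}\label{lem:key}
Let $X$ and $Y$ be independent with bounded densities $f$ and $g$, and let $A$ and $B$ be convex bodies containing the origin. Suppose that for all $s>0$ the sets $\{f\geq s\}$ and $\{g\geq s\}$ are closed and convex, and are contained in $s^{-1/n}A$ and $s^{-1/n}B$, respectively. Then
$$
h(X+Y)\leq m(X,Y)+\log\big(1+2|A+B|\big)+2\log n+8.
$$
\end{lemma}

A level set that is much smaller than its envelope may be badly positioned. The idea of the proof is that such a set carries little mass, and that its shape matters only when the other summand is at a nearby scale.

We need one fact about mixed volumes. If $K\subset A'$ and $B'$ are convex bodies and $0\leq r\leq1$, then
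\begin{equation}\label{steiner}
|K+rB'|\leq|K|+r\,|A'+B'|.
\end{equation}
By Minkowski's theorem, the left side is a polynomial in $r$ with constant term $|K|$, whose coefficients are non-negative and monotone in $K$ \cite[Section 5.1]{Sch}. In the terms of positive degree, replace $r^j$ by $r$ and $K$ by $A'$ to obtain \eqref{steiner}.

Now put $w=|A+B|$ and
$$
I=\lceil-\log f(X)\rceil,\qquad K_i=\{f\geq e^{-i}\},\qquad a_i=e^{-i}|K_i|\qquad(i\in\mathbb Z).
$$
Then $X\in K_I$, and
\begin{equation}\label{ai}
a_i\leq1,\qquad\PP\{I=i\}\leq e\,a_i,\qquad\sum_ia_i\leq\frac e{e-1}.
\end{equation}
The last bound is obtained by integrating $\sum_ie^{-i}1_{K_i}\leq\frac e{e-1}f$. Indices with $a_i=0$ will be omitted. Define $J$ and $b_j$ from $Y$ and $g$ in the same way.

Consider the sets
$$
E_i=K_i+a_ie^{i/n}B,\qquad F_i=e^{i/n}(A+B).
$$
Since $K_i\subset e^{i/n}A$, inequality \eqref{steiner} gives $|E_i|\leq|K_i|+a_ie^iw=(1+w)|K_i|$. Therefore the function
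$$
\varphi_1=\sum_ie^{-i}\big(1_{E_i}+a_i1_{F_i}\big)
$$
has integral at most $\frac e{e-1}(1+2w)$. Define $\varphi_2$ by exchanging the roles of $(f,A)$ and $(g,B)$, and let $\varphi=\varphi_1+\varphi_2$.

Suppose that $I\geq J$. Since $Y\in e^{J/n}B$ and $0\in B$, we have $X+Y\in F_I$. Moreover, $X+Y\in E_I$ outside the event
$$
\Omega_1=\big\{I\geq J,\ a_I<e^{-(I-J)/n}\big\}.
$$
The case $J>I$ is symmetric, with $\Omega_2=\{J>I,\ b_J<e^{-(J-I)/n}\}$. Hence
$$
\varphi(X+Y)\geq e^{-\max\{I,J\}-R},\qquad\text{where}\quad
R=1_{\Omega_1}\log\frac1{a_I}+1_{\Omega_2}\log\frac1{b_J}.
$$

It remains to estimate $R$. By independence and \eqref{ai}, for each value $j$ of $J$,
$$
\EE\big[a_I^{-1/2}1_{\Omega_1}\,\big|\,J=j\big]
\leq e\sum_{i\geq j}a_i^{1/2}\,1_{\{a_i<e^{-(i-j)/n}\}}
\leq e\sum_{d\geq0}e^{-d/(2n)}\leq e(2n+1).
$$
The same bound holds for $\Omega_2$. Thus $\EE e^{R/2}\leq1+2e(2n+1)\leq18n$, and so $\EE R\leq2\log(18n)$. Since $\EE\max\{I,J\}\leq m(X,Y)+1$, inequality \eqref{gibbs} yields
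$$
h(X+Y)\leq m(X,Y)+1+2\log(18n)+\log\frac{2e}{e-1}+\log(1+2w).
$$
The numerical constants add up to less than $8$. This establishes Lemma~\ref{lem:key}, and with it Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

The case $p=1$, $\beta\geq n$ is covered by Theorem~\ref{thm:main}. As the classes are nested, three things remain. We must prove \eqref{rev} for $p>1$ and $\beta_p<\beta\leq n$, disprove it for $p=1$ and $\beta<n$, and disprove it for $p>1$ and $\beta=\beta_p$.

\subsection*{Reversal above the critical exponent}

Let $p>1$ and $\beta_p<\beta\leq n$. In this range a single pair of level sets determines the norm of the convolution. We isolate it by cutting one density at a suitable height, a device familiar from O'Neil's convolution inequality \cite{ON}.

Let $f=V^{-\beta}$ and $g=W^{-\beta}$, with $V$ and $W$ minimal at the origin. Define $r\leq p$ by $\frac2r=1+\frac1p$, so that $\beta_p=n/r$, and put $D=2^nM$. For $v\geq2V(0)$ and $r\leq q<\infty$, inclusion \eqref{growth} gives
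$$
\int\min\{f,v^{-\beta}\}^q=\int_v^\infty\beta q\,u^{-\beta q-1}|\{V\leq u\}|\,du
\leq\frac{2^n\beta q}{\beta q-n}\,v^{-\beta q}\,|\{V\leq v\}|.
$$
Since $\beta q/(\beta q-n)\leq M$, it follows that
\begin{equation}\label{tail}
\big\|\min\{f,v^{-\beta}\}\big\|_q\leq v^{-\beta}\big(D\,|\{V\leq v\}|\big)^{1/q},\qquad r\leq q\leq\infty,
\end{equation}
the case $q=\infty$ being trivial.

Put $L=\{W\leq2W(0)\}$ and $t=(2W(0))^{-\beta}$. By symmetry we may assume that $|\{V\leq2V(0)\}|\leq|L|$. Since $g\leq2^n\min\{g,t\}$, the analogue of \eqref{tail} for $g$ gives
$$
\|g\|_q\leq2^nt\,(D|L|)^{1/q},\qquad r\leq q\leq\infty.
$$

By the Brunn--Minkowski inequality, $|\{V\leq v\}|^{1/n}$ is concave, hence continuous, for $v>V(0)$. If some $v\geq2V(0)$ satisfies $|\{V\leq v\}|=|L|$, put $K=\{V\leq v\}$ and $s=v^{-\beta}$. Otherwise, let $K$ be the closure of $\{f>0\}$ and put $s=0$. In both cases $K$ is a convex body with $|K|\leq|L|$, and $\omega=\PP\{X\in K\}$ satisfies
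$$
s|L|\leq\omega,\qquad\|(f-s)_+\|_1\leq\omega,\qquad\|\min\{f,s\}\|_r\leq s\,(D|L|)^{1/r}.
$$
Write $f^*=(f^*-s)_++\min\{f^*,s\}$ and apply Young's inequality to each part:
\begin{align*}
\|f^**g^*\|_p&\leq\omega\,\|g\|_p+\|\min\{f,s\}\|_r\,\|g\|_r\\
&\leq2^nt\,(D|L|)^{1/p}\,(\omega+sD|L|)\ \leq\ 2\cdot8^nM^2\,\omega t\,|L|^{1/p}.
\end{align*}

By \eqref{milman}, there is a volume preserving $T$ with $|TK+L|\leq(2C_0)^n|L|$. If $\rho$ is the density of $TX+Y$, then H\"older's inequality gives
$$
\omega t\,|L|\leq\PP\{TX+Y\in TK+L\}\leq(2C_0)^n\,|L|^{1/p'}\,\|\rho\|_p.
$$
Hence $\|f^**g^*\|_p\leq(32C_0)^nM^2\|\rho\|_p$, which is \eqref{rev} with $C_1=32C_0$.

\subsection*{A family of examples}

For the rest of this section, $C$ and $c$ denote positive constants that depend only on $n$, $p$ and $\beta$. Let
$$
Q=[-1,1]^n,\qquad\Lambda_\tau={\rm diag}(e^\tau,e^{-\tau},1,\dots,1).
$$
The next lemma says that one linear map can make $\Lambda_\tau Q$ comparable to a cube only for $\tau$ near a single value.

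\begin{lemma}\label{lem:boxes}
For every $T$ with $|\det T|=1$ there is $\tau_0\in\RR$ with the following property. For all $\lambda,\mu>0$ and $\tau\in\RR$, the bodies $K=\lambda T\Lambda_\tau Q$ and $L=\mu Q$ satisfy
$$
\|1_K*1_L\|_\infty\leq C(\lambda\mu)^{n/2}e^{-\Sigma/2},\qquad|K+L|\leq C(\lambda\mu)^{n/2}e^{\Sigma/2}
$$
for some number $\Sigma\geq\max\{n|\log(\lambda/\mu)|,\,|\tau-\tau_0|\}$.
\end{lemma}

To see this, let $\sigma_1\geq\dots\geq\sigma_n$ be the singular values of $T\Lambda_\tau$; their product is $1$. Put $\Sigma=\sum_i|\log(\lambda\sigma_i/\mu)|$. In a suitable orthonormal basis, $K$ and $L$ lie in coordinate boxes with half-sides $\sqrt n\,\lambda\sigma_i$ and $\sqrt n\,\mu$. So the two quantities are bounded by $C\prod_i\min\{\lambda\sigma_i,\mu\}$ and $C\prod_i\max\{\lambda\sigma_i,\mu\}$, which are the stated bounds.

By the triangle inequality, $\Sigma\geq n|\log(\lambda/\mu)|$ and $\Sigma\geq\kappa(\tau):=\log(\sigma_1/\sigma_n)$. Condition numbers are submultiplicative, and $\Lambda_{\tau-\tau'}=(T\Lambda_{\tau'})^{-1}T\Lambda_\tau$. Hence
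$$
2|\tau-\tau'|\leq\kappa(\tau)+\kappa(\tau').
$$
The continuous function $\kappa$ therefore attains its minimum at some $\tau_0$, and $\kappa(\tau)\geq|\tau-\tau_0|$. The lemma follows.

Both counterexamples are built from boxes
$$
K_s=\ell(s)\Lambda_{\tau(s)}Q,\qquad L_s=\ell(s)Q,\qquad s_0\leq s\leq N,
$$
whose half-sides are continuous, increasing, concave functions of $v=e^s$. Put
$$
V(x)=\min\{e^s:x\in K_s\},\qquad W(x)=\min\{e^s:x\in L_s\},
$$
with $\min\emptyset=+\infty$. The epigraphs of $V$ and $W$ are closed and convex. Let $X$ and $Y$ have densities $f$ and $g$ proportional to $V^{-\beta}$ and $W^{-\beta}$. Then $f,g\in\CC_\beta$, and $f^*=g^*$ because $|K_s|=|L_s|$.

\subsection*{Failure for $p=1$ and $\beta<n$}

Put $\alpha=\beta/n$ and $\delta=\frac12\min\{\alpha,1-\alpha\}$, and take
$$
\ell(s)=e^{\alpha s},\qquad\tau(s)=\delta s,\qquad0\leq s\leq N,
$$
where $N\geq1/\beta$. The half-sides are $v^\alpha$ and $v^{\alpha\pm\delta}$, so they are increasing and concave. We have $|K_s|=2^ne^{\beta s}$ and
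$$
V^{-\beta}=\int_0^N\beta e^{-\beta s}1_{K_s}\,ds+e^{-\beta N}1_{K_N},\qquad\int V^{-\beta}=2^n(\beta N+1).
$$
Thus we may take $X$ uniform on $K_S$ and $Y$ uniform on $L_{S'}$, given independent indices $S$ and $S'$. Each index has density $\beta/(\beta N+1)\geq1/(2N)$ on $[0,N]$, with the remaining mass at $N$.

Since $V(X)\leq e^S$ and $W(Y)\leq e^{S'}$, Theorem~\ref{thm:iid} applied to $X^*$ and $Y^*$ gives
$$
h(X^*+Y^*)\leq\beta\,\EE\max\{S,S'\}+\log(\beta N+1)+C.
$$
Now fix $T$. Conditioning on $(S,S')$ does not increase entropy, and the entropy of a density $\rho$ is at least $-\log\|\rho\|_\infty$. So Lemma~\ref{lem:boxes} gives
$$
h(TX+Y)\geq\frac\beta2\,\EE(S+S')+\frac12\,\EE\max\big\{\beta|S-S'|,\,|\delta S-\tau_0|\big\}-C.
$$
Subtracting the two bounds, we obtain
$$
h(TX+Y)-h(X^*+Y^*)\geq\frac12\,\EE\big(|\delta S-\tau_0|-\beta|S-S'|\big)_+-\log(\beta N+1)-C.
$$

Let $\varepsilon=\delta/(8\beta)<\frac12$. Whatever the value of $\tau_0$, the conditions $|\delta s-\tau_0|\geq\delta N/4$ and $|s-s'|\leq\varepsilon N$ define a subset of $[0,N]^2$ of area at least $\varepsilon N^2/2$. The pair $(S,S')$ falls in this set with probability at least $\varepsilon/8$, and there the positive part is at least $\delta N/8$. The entropy difference is thus at least $cN-\log(\beta N+1)-C$, uniformly in $T$. Letting $N\to\infty$ disproves \eqref{rev}.

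\subsection*{Failure for $p>1$ and $\beta=\beta_p$}

Put $q=p$ if $p<\infty$, and $q=1$ if $p=\infty$. Let $a=1/(2q\beta)\leq\frac12$, and take
$$
\ell(s)=e^ss^{-a},\qquad\tau(s)=a\log s,\qquad2\leq s\leq N,
$$
with $N$ an integer. The half-sides have the form $v(\log v)^{-\theta}$ with $0\leq\theta\leq1$, and they are increasing and concave for $\log v\geq2$. Their logarithmic derivatives in $s$ are at least $\frac12$.

The normalizing constants cancel in \eqref{rev}, so we work with $F=V^{-\beta}$ and $G=W^{-\beta}$. It suffices to show that $\|F^**G^*\|_p\to\infty$ as $N\to\infty$, while $\|(F\circ T^{-1})*G\|_p\leq C$ for all $N$ and all volume preserving $T$. From now on $s$ and $t$ are integers in $[2,N]$.

Let $B_s$ be the centered open ball of volume $|K_s|$. On $B_s$ we have $F^*=G^*\geq e^{-\beta s}$, and hence $F^**G^*\geq c\,e^{-2\beta s}\ell(s)^n$. Also $|B_s\setminus B_{s-1}|\geq c\,\ell(s)^n$ for $s\geq3$. For $p<\infty$, the relation $2\beta p=n(p+1)$ gives
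$$
\|F^**G^*\|_p^p\geq c\sum_{s=3}^Ne^{-2\beta ps}\ell(s)^{n(p+1)}=c\sum_{s=3}^N\frac1s.
$$
For $p=\infty$ we have $2\beta=n$. The convolution is continuous, and its value at the origin is
$$
\int(F^*)^2\geq c\sum_{s=3}^Ne^{-2\beta s}\ell(s)^n=c\sum_{s=3}^N\frac1s.
$$
This proves the first claim.

For the second, note that $F\leq C\sum_se^{-\beta s}1_{K_s}$ and $G\leq C\sum_te^{-\beta t}1_{L_t}$. Writing $t=s+d$, we get
$$
(F\circ T^{-1})*G\leq C\sum_d\sum_su_{s,d}\,1_{E_{s,d}},
$$
where $E_{s,d}=TK_s+L_t$ and $u_{s,d}=e^{-\beta(s+t)}\|1_{TK_s}*1_{L_t}\|_\infty$. Apply Lemma~\ref{lem:boxes}, in which now $\Sigma\geq\max\{n|d|/2,\,|a\log s-\tau_0|\}$. Since $\frac n2(1+\frac1p)=\beta$ and $s/t\leq1+|d|$, it gives
$$
u_{s,d}\,|E_{s,d}|^{1/p}\leq C(st)^{-1/(2q)}e^{-\Sigma/(2p')}
\leq Ce^{-c|d|}\,s^{-1/q}\,e^{-c|\log s-\tau_0/a|}.
$$
Grouping the indices into blocks $e^k\leq s<e^{k+1}$ shows that, uniformly in $\tau_0$,
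\begin{equation}\label{lq}
\Big(\sum_s\big(u_{s,d}\,|E_{s,d}|^{1/p}\big)^q\Big)^{1/q}\leq Ce^{-c|d|}.
\end{equation}

Fix $d$ and drop it from the notation. We claim that $\|\sum_su_s1_{E_s}\|_p$ is at most a constant times the left side of \eqref{lq}. For $p=\infty$ this is the triangle inequality. For $p<\infty$, observe that $E_{s+1}\supset e^{1/2}E_s\supset E_s$, so that $|E_j|\leq e^{-(s-j)}|E_s|$ for $j\leq s$. On the shell $E_j\setminus E_{j-1}$ the function equals $\sum_{s\geq j}u_s$ (the first shell being the smallest set itself). Young's inequality for sequences then gives
$$
\Big\|\sum_su_s1_{E_s}\Big\|_p^p\leq\sum_j\Big(\sum_{s\geq j}e^{-(s-j)/p}\,u_s|E_s|^{1/p}\Big)^p\leq C\sum_su_s^p\,|E_s|.
$$
Summing \eqref{lq} over $d$ yields $\|(F\circ T^{-1})*G\|_p\leq C$, and the proof of Theorem~\ref{thm:threshold} is complete.

\section{Remarks}\label{sec:rmk}

Theorem~\ref{thm:main} reduces the reversal of the entropy power inequality for convex measures to a question about the real random variables $\log f(X)$ and $\log g(Y)$. For example, Fradelizi, Li and Madiman \cite{FLM} proved that
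$$
{\rm Var}(\log f(X))\leq\sum_{i=1}^n\Big(1-\frac i\beta\Big)^{-2},\qquad f\in\CC_\beta,\ \ \beta>n.
$$
For $\beta=n+\gamma$ with $0<\gamma\leq1$, the right side is at most $8n^2/\gamma^2$. Hence $m(X,Y)\leq\max\{h(X),h(Y)\}+2n/\gamma$ for densities in $\CC_{n+\gamma}$, and \eqref{main} gives
$$
H(\widetilde X+\widetilde Y)\leq e^{2C+4/\gamma}\max\{H(X),H(Y)\}.
$$
This contains the reverse entropy power inequality of \cite{BM1}. In the identically distributed case, Theorem~\ref{thm:iid} likewise gives $H(X\pm Y)\leq16e^{4/\gamma}H(X)$. So every $\gamma>0$ is admissible in the Question in Section~2 of \cite{BM2}. We have not tried to optimize these constants.

At $\beta=n$, the size of the failure is governed by
$$
\Delta(X)=h(X)+\log\|f\|_\infty\geq0.
$$
For the density \eqref{pareto}, $\log X$ is uniform on $[0,\log b]$. Thus $\Delta(X)=\frac12\log b$ and $m(X,Y)=\log\log b+\frac23\log b$. By Theorem~\ref{thm:iid}, $H(X\pm Y)$ lies within a factor $4$ of $b^{4/3}\log^2b$, or equivalently,
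$$
\Big|h(X\pm Y)-h(X)-\frac13\,\Delta(X)\Big|\leq\log2.
$$
It turns out that no convex measure does essentially better.

\begin{corollary}\label{cor:third}
If $X$ and $Y$ are independent with the same density $f\in\CC_n$ and finite entropy, then
$$
\frac13\,\Delta(X)-n\log n-3n\ \leq\ h(X\pm Y)-h(X)\ \leq\ \Delta(X)+n\log4.
$$
\end{corollary}

The factor $\frac13$ is therefore sharp on the line. The proof of the reverse entropy power inequality in \cite{BM1} relies on an upper bound for $\Delta(X)$. The corollary shows that, in a fixed dimension and for identically distributed convex summands, such a bound is also necessary.

For the proof, put $\xi=\log(\|f\|_\infty/f(X))\geq0$, and let primes denote independent copies. Then $\EE\xi=\Delta(X)$ and
$$
m(X,Y)-h(X)=\tfrac12\,\EE|\xi-\xi'|\leq\Delta(X).
$$
With Theorem~\ref{thm:iid}, this gives the upper bound.

For the lower bound we approximate $\xi$ by a random variable with a non-increasing density. Let $f=V^{-n}$ with $V$ minimal at the origin, and let $\eta$ be the sum of $\xi$ and an independent standard exponential variable. With $v=V(0)e^{u/n}$, the density of $\eta$ at $u>0$ is
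$$
v^{-n}|\{V\leq v\}|=\Phi(u)\psi(u),\qquad\Phi(u)=(1-e^{-u/n})^n,\quad\psi(u)=\frac{|\{V\leq v\}|}{(v-V(0))^n}.
$$
Here $\Phi$ is a distribution function with mean $n\sum_{k\leq n}1/k\leq n(1+\log n)$. The function $\psi$ is non-increasing, by the concavity of $|\{V\leq v\}|^{1/n}$, and it tends to zero by integrability. So $\psi(u)=\nu((u,\infty))$ for some measure $\nu$.

It follows that $\eta$ may be represented as $Z_1+U(Z_2-Z_1)$. In this representation $(Z_1,Z_2)$ has the law $(z_2-z_1)_+\,d\Phi(z_1)\,d\nu(z_2)$, and $U$ is independent of it and uniform on $[0,1]$. The law of $Z_1$ has a non-increasing density with respect to $d\Phi$, so $\EE Z_1\leq n(1+\log n)$. Thus $\zeta=UZ_2$ can be coupled with $\xi$ so that
$$
\EE|\xi-\zeta|\leq\varepsilon_n:=1+\tfrac n2(1+\log n).
$$

We finish with the classical lower bound on the Gini mean difference of a non-increasing density. The tail $\Psi(u)=\PP\{\zeta>u\}=\EE(1-u/Z_2)_+$ satisfies $\int_0^\infty\Psi=\frac12\EE Z_2$ and, by Jensen's inequality, $\int_0^\infty\Psi^2\leq\frac13\EE Z_2$. Therefore
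$$
\tfrac12\,\EE|\zeta-\zeta'|=\int_0^\infty\Psi(1-\Psi)\geq\tfrac13\,\EE\zeta,
$$
and so $\frac12\EE|\xi-\xi'|\geq\frac13\Delta(X)-\frac43\varepsilon_n$. Since $\frac43\varepsilon_n+\log2\leq n\log n+3n$, Lemma~\ref{lem:lower} gives the lower bound of the corollary.

Two questions remain open. The constant in Theorem~\ref{thm:threshold} deteriorates as $p\downarrow1$, and we do not know whether one absolute constant serves all $p\in[1,\infty]$ on $\CC_n$. Also, the orders $p<1$ have not been treated here.

\begin{thebibliography}{99}

\bibitem{Bob} S. G. Bobkov, Large deviations and isoperimetry over convex probability measures with heavy tails, \emph{Electron. J. Probab.} 12 (2007), 1072--1100.

\bibitem{BCF} S. G. Bobkov, A. Colesanti and I. Fragal\`a, Quermassintegrals of quasi-concave functions and generalized Pr\'ekopa--Leindler inequalities, \emph{Manuscripta Math.} 143 (2014), 131--169.

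\bibitem{BM1} S. G. Bobkov and M. Madiman, Reverse Brunn--Minkowski and reverse entropy power inequalities for convex measures, \emph{J. Funct. Anal.} 262 (2012), 3309--3339.

\bibitem{BM2} S. G. Bobkov and M. Madiman, On the problem of reversibility of the entropy power inequality, in \emph{Limit Theorems in Probability, Statistics and Number Theory}, Springer Proc. Math. Stat. 42 (2013), 61--74.

\bibitem{Bor} C. Borell, Convex set functions in $d$-space, \emph{Period. Math. Hungar.} 6 (1975), 111--136.

\bibitem{CZ} T. M. Cover and Z. Zhang, On the maximum entropy of the sum of two dependent random variables, \emph{IEEE Trans. Inform. Theory} 40 (1994), 1244--1246.

\bibitem{FLM} M. Fradelizi, J. Li and M. Madiman, Concentration of information content for convex measures, \emph{Electron. J. Probab.} 25 (2020); arXiv:1512.01490.

\bibitem{FL} Z. Fu and J. Li, R\'enyi entropy increments of weighted log-concave sums and differences, arXiv:2612.29233.

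\bibitem{KM} B. Klartag and V. D. Milman, Geometry of log-concave functions and measures, \emph{Geom. Dedicata} 112 (2005), 169--182.

\bibitem{MMZZ} M. Madiman, A. Manui, B. Zawalski and A. Zvavitch, Integral inequalities for $\alpha$-convolutions of $\alpha$-concave functions, arXiv:2608.10456.

\bibitem{MMX} M. Madiman, J. Melbourne and P. Xu, Forward and reverse entropy power inequalities in convex geometry, in \emph{Convexity and Concentration}, Springer, 2017; arXiv:1604.04225.

\bibitem{Mil} V. D. Milman, In\'egalit\'e de Brunn--Minkowski inverse et applications \`a la th\'eorie locale des espaces norm\'es, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 302 (1986), 25--28.

\bibitem{MR} V. D. Milman and L. Rotem, Mixed integrals and related inequalities, \emph{J. Funct. Anal.} 264 (2013), 570--604.

\bibitem{ON} R. O'Neil, Convolution operators and $L(p,q)$ spaces, \emph{Duke Math. J.} 30 (1963), 129--142.

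\bibitem{Pan} C. Pandis, Generalized entropic Rogers--Shephard inequalities, arXiv:2612.43022.

\bibitem{Pis} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{RS} C. A. Rogers and G. C. Shephard, The difference body of a convex body, \emph{Arch. Math.} 8 (1957), 220--233.

\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{WM} L. Wang and M. Madiman, Beyond the entropy power inequality, via rearrangements, \emph{IEEE Trans. Inform. Theory} 60 (2014), 5116--5137.

\bibitem{XMM} P. Xu, J. Melbourne and M. Madiman, Reverse entropy power inequalities for $s$-concave densities, in \emph{Proc. IEEE Int. Symp. Inform. Theory} (2016), 2284--2288.

\end{thebibliography}

\end{document}
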